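\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\mm}{\langle m\rangle}
\newcommand{\fr}[1]{(\ref{#1})}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large{\bf Minimax exponents in the uniform norm for simultaneous blind deconvolution with fractional Gaussian noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exponent of the minimax uniform and pointwise risks in periodic deconvolution with a fixed number of channels, when the convolutions and the kernels are both observed in fractional Gaussian noise. The result covers all Besov balls $B^s_{p,q}$ with $s>1/p$ and all pairs of noise levels, for regular-smooth kernels whose Fourier coefficients decay faster than those of their noise. The lower bound shows that the rate is in general not the maximum of a signal term and a kernel term: for $p<2$ it can be set by the product of the two noise levels. The matching estimator, which is not adaptive, uses frequencies at which the kernel lies far below its noise.\\

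{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62C20}
\end{abstract}

\section{Introduction.}

Let $f$ be an unknown real $1$-periodic function, and suppose that for $l=1,\dots,M$ and $t\in[0,1]$ one observes
\be\label{model}
Y_l(t)=\int_0^1 f(u)g_l(t-u)\,du+\varepsilon^{\alpha_{1l}}Z_{1l}(t),\qquad
g^\delta_l(t)=g_l(t)+\delta^{\alpha_{2l}}Z_{2l}(t).
\ee
The real periodic kernels $g_l$ are unknown. The $Z_{il}$ are independent fractional Gaussian noises, that is, generalized derivatives of fractional Brownian motions, with Hurst parameters $1-\alpha_{il}/2$, where $\alpha_{il}\in(0,1]$. Benhaddou~(2018) proposed a wavelet estimator for this model, which discards the frequencies where an observed kernel is too small to be inverted. The bound stated there for the $L^2$-risk over Besov balls is the maximum of a term in $\varepsilon$ and a term in $\delta$, each evaluated at its own best channel.

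Rates with two separate terms are familiar for quadratic loss. They appear in Neumann~(1997), Hoffmann and Reiss~(2008), Delattre et al.~(2012) and Johannes and Schwarz~(2013). For known kernels, other losses have been studied as well: Kulik et al.~(2015) bound the $L^r$-risk, $r<\infty$, in the multichannel long-memory model, and Lounici and Nickl~(2011) treat the uniform risk in density deconvolution. For an estimated kernel, the closest work is Dattner et al.~(2016). Under a condition on the derivative of the error characteristic function, they give a local uniform upper bound for H\"older densities, and minimax rates for distribution functions and quantiles. Kato and Sasaki~(2018) construct uniform confidence bands. We know of no earlier determination of the minimax uniform rate over Besov balls with a noisy kernel, even for one channel and white noise.

This paper determines how far the conclusions of Benhaddou~(2018) can be carried over from the $L^2$-norm to the uniform norm. We prove a lower bound, and an upper bound with the same exponent, for every fixed $M$, all $1\le p,q\le\infty$, all $s>1/p$ and all $\varepsilon,\delta\in(0,1)$. The kernels are regular-smooth of degrees $\nu_l$ with $2\nu_l+\alpha_{2l}>1$. For one channel and white noise, the rate is
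\be\label{white}
\varepsilon^{\frac{s-1/p}{s-1/p+\nu+1/2}}\ \vee\
(\varepsilon\delta)^{\frac{s-1/p}{s-1/p+2\nu+1/2}}\ \vee\
\delta^{\min\left\{1,\ \frac{s-1/\max(p,2)}{\nu},\ \frac{s-1/p}{(\nu-1/2)_+}\right\}}.
\ee
Three consequences follow. For $p<2$ the middle term can dominate, and then no estimator has a rate made of the two outer terms. With several channels, the rate obtained by choosing the best channel for each noise source can be unattainable. Finally, for $p<2$ one can lose a power of $\delta$ by using only the frequencies where the kernel exceeds its noise.

Several of our tools are borrowed. Priors with matching moments come from Lepski et al.~(1999) and Cai and Low~(2011). Our pilot estimator is selected by pairwise tests, in the manner of Birg\'e~(2006) and Baraud et al.~(2017), from a net built by Maurey's sampling argument (Pisier~(1981)), and the tests reweight the total least squares criterion. Correcting a bias by an approximate inverse is the idea of Zhang and Zhang~(2014) and Javanmard and Montanari~(2014). What is particular to the present problem is a prior whose kernel coefficients have periodic moduli and random signs, and an iteration that inverts $|\tilde g_l(m)|^2$ in a weak norm although none of its values can be estimated.

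\section{Estimation Algorithm.}

Write $e_m(t)=e^{2\pi imt}$, $\tilde h(m)=\int_0^1h\,\overline{e_m}$ and $\mm=|m|\vee1$, where $\vee$ and $\wedge$ stand for maximum and minimum. We identify the data \fr{model} with their Fourier coefficients. The letters $c,C$ denote positive constants that depend only on $M$, the $\alpha_{il}$ and the parameters in the next two assumptions.

\medskip\noindent
{\bf Assumption 1.} For given $0<c_{l1}<c_{l2}$ and $\nu_l$ with $2\nu_l+\alpha_{2l}>1$,
\[
c_{l1}\mm^{-2\nu_l}<|\tilde g_l(m)|^2<c_{l2}\mm^{-2\nu_l},\qquad m\in\mathbb Z,\quad l=1,\dots,M.
\]
This is the kernel class of Benhaddou~(2018), with $g_l$ understood as a distribution if $\nu_l\le1/2$. The added restriction on $\nu_l$ holds for all square integrable kernels, and for all $\nu_l>0$ if the kernel noise is white.

\medskip\noindent
{\bf Assumption 2.} The function $f$ lies in the periodic Besov ball $B^s_{p,q}(A)$, where $1\le p,q\le\infty$ and $s>1/p$.

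\medskip
Let $\phi_1$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\phi_N(m)=\phi_1(m/N)-\phi_1(2m/N)$ for $N=2,4,\dots$, and $f_N=\sum_m\phi_N(m)\tilde f(m)e_m$. The Besov norm is equivalent to the $\ell^q$-norm of the sequence $N^s\|f_N\|_p$, and we use nothing else about it. Denote
\[
s'=s-\frac1p,\quad \bar p=p\vee2,\quad \gamma=\Big(\frac2p-1\Big)_+,\quad
\kappa_l=\nu_l+\frac{\alpha_{1l}}2,\quad \mu_l=\nu_l+\frac{\alpha_{2l}-1}2,
\]
so that $\kappa_l>\mu_l>0$. The relative noise levels of the signal and of the kernel at resolution $N$ are
\be\label{levels}
a_l(N)=\varepsilon^{\alpha_{1l}}N^{s'+\kappa_l},\qquad \tau_l(N)=\delta^{\alpha_{2l}}N^{\mu_l}.
\ee
The first lemma removes the dependence between frequencies.

\begin{lemma}\label{lem:noise}
Let $Z$ be a fractional Gaussian noise with parameter $\alpha\in(0,1]$. Let $W(m)$, $m\ge0$, be independent centered Gaussian variables with variances $\mm^{\alpha-1}$, real for $m=0$ and circular complex for $m\geq1$. There are centered Gaussian sequences $Z'$ and $Z''$, independent of $W$ and $Z$, such that $cW+Z'$ has the law of $(\tilde Z(m))_{m\ge0}$, and $(\tilde Z(m))_{m\ge0}+Z''$ has the law of $CW$.
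\end{lemma}

Our losses are convex, so randomized estimators may be allowed without changing the minimax risks. We may therefore add independent noise to the data.

Fix a channel, drop its index, and fix $L\ge1$ and a dyadic $N\le e^{L/s'}$. The set $I=\{m\ge0:\phi_N(m)\ne0\}$ has at most $2N$ elements. For $x\in\mathbb C^I$ put
\[
|x|_r=\Big(\frac1N\sum_{m\in I}|x_m|^r\Big)^{1/r},\qquad
|x|_*=\sup_t\Big|\frac1N\sum_{m\in I}x_me_m(t)\Big|,
\]
so that $|x|_*\le|x|_1\le\sqrt2\,|x|_2$. Vectors are multiplied coordinatewise. Let $F=N^{s'+1}f_N$, $h_m=\tilde F(m)$ and $z_m=\mm^\nu\tilde g(m)$. Then $c_1\le|z_m|^2\le c_2$ and $\|F\|_p\le CN^{1-1/p}$. By Nikolskii's inequality,
\be\label{size}
\|f_N\|_\infty\le CN^{-s'},\qquad |h|_2\le CN^{1/2-1/\bar p}.
\ee
If $p<2$ and $k>0$, let $F'=F\,\II(|F|>Nk^{-1/p})$, let $h'$ be the vector of its Fourier coefficients on $I$, and let $h''=h-h'$. The bound on $\|F\|_p$ and Parseval's identity give, for a constant $C_1$,
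\be\label{split}
\|F'\|_1\le C_1k^{1-1/p}=C_1k^{(1-\gamma)/2},\qquad |h''|_2\le C_1k^{-\gamma/2}.
\ee

Let $q_0=1-c_1/c_2$, and let $T\ge2$ be the least integer with $q_0^T\le N^{-1/2}$, so that $T\le CL$. A Gaussian observation $X$ with noise $\xi$ can be split into $T+1$ independent observations $X+\sqrt{T+1}\,(\xi_i-\xi_{\rm av})$, where the $\xi_i$ are simulated copies of $\xi$ with average $\xi_{\rm av}$. Apply Lemma~\ref{lem:noise}, rescale, split, and add noise to equalize the variances. This produces independent copies $(Y^{(i)},G^{(i)})$, $i=0,\dots,T$, of
\be\label{block}
Y_m=h_mz_m+\sigma\xi_m,\qquad G_m=z_m+\tau\eta_m,\qquad m\in I,\quad \sigma=a\sqrt N,
\ee
where $\xi_m,\eta_m$ are independent standard circular Gaussian variables. Here one may take any $a\ge\Lambda a_l(N)$ and $\tau\ge\Lambda\tau_l(N)$, where $\Lambda=C\sqrt L\geq 1$. Put $b=\tau N^{-1/\bar p}$. We use three estimators of $h$.

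\medskip\noindent
{\bf Estimator I.} This is the stabilized ratio $\widehat h_m=(Y_m/G_m)\,\II(|G_m|>\sqrt{c_1}/2)$, computed from one copy.

\medskip\noindent
{\bf Estimator II} ($p<2$, $\tau\geq1$). The vector $Y\overline G$ has mean $|z|^2h$, and we look for weights $B$ that cancel the factor $|z|^2$. Start from $u^{(0)}=(1,\dots,1)$. For $i=1,\dots,T-1$ choose
\be\label{iter}
u^{(i)}\in\arg\min_{u\in[-q_0^i,\,q_0^i]^I}\left|u-\Big(1-\frac{|G^{(i)}|^2-\tau^2}{c_2}\Big)u^{(i-1)}\right|_*.
\ee
Set $B=c_2^{-1}\sum_{i=0}^{T-1}u^{(i)}$ and $\widehat h=B\,Y^{(0)}\overline{G^{(0)}}$.

\medskip\noindent
{\bf Estimator III} ($p<2$, $\tau\geq1$). First increase $a$, if necessary, so that $a\tau\ge b^{2/p}$. Let $\omega_m$ be the least of the numbers $2^i\sigma L$, $i\ge0$, that is at least $|Y^{(0)}_m|$. On each nonempty class $I_\omega=\{m:\omega_m=\omega\}$ we define a pilot $\widehat x$, using
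\[
k=k_\omega=(\omega\tau/\sqrt N)^{-p}.
\]
If $k<1$, put $\widehat x=0$ on $I_\omega$. Otherwise let $n=\lceil k\rceil$, form the vectors
\[
\Big(\frac{C_1k^{1-1/p}}{n}\sum_{i=1}^n\varsigma_i\,\overline{e_m(t_i)}\Big)_{m\in I_\omega},
\qquad \varsigma_i\in\{-1,0,1\},\quad t_i\in N^{-2}\mathbb Z\cap[0,1),
\]
and project each coordinate onto the disc of radius $2\omega/\sqrt{c_1}$ about $0$. Call the resulting set $\mathcal X$. Let $(Y,G)$ be the copy $(Y^{(1)},G^{(1)})$, with the noise level of $Y$ raised from $\sigma$ to $\omega$. For $x,y\in\mathcal X$ define
\be\label{test}
S(x,y)=\sum_{m\in I_\omega}\Big\{\lambda_m|Y_m-y_mG_m|^2-(1-\lambda_m)|Y_m-x_mG_m|^2-\frac{c_1}2\Big(\lambda_m-\frac12\Big)|x_m-y_m|^2\Big\},
\ee
where
\[
\lambda_m=\frac{\omega^2+\tau^2|x_m|^2}{2\omega^2+\tau^2|x_m|^2+\tau^2|y_m|^2}.
\]
Let $\widehat x$ maximize $\min_{y\in\mathcal X}S(x,y)$ over $x\in\mathcal X$. Finally, set
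\be\label{onestep}
\widehat h_m=\widehat x_m+\II(\omega_m>\sigma L)\,\frac{\widehat x_m}{Y^{(0)}_m}\Big(Y^{(2)}_m-\widehat x_mG^{(2)}_m\Big).
\ee

In what follows, $X\lesssim y$ means that $\Pr(X>CL^Cy)\le Ce^{-cL^2}$, uniformly under Assumptions 1 and 2.

\begin{lemma}\label{lem:up}
In model \fr{block} the following bounds hold.\\
{\rm (i)} If $\tau\le1/L$, Estimator I satisfies $|\widehat h-h|_*\lesssim a\vee b$.\\
{\rm (ii)} If $p<2$ and $1\le\tau\le N^{1/4}$, Estimator II satisfies $|\widehat h-h|_*\lesssim a\tau\vee(b\tau)^\gamma$.\\
{\rm (iii)} If $p<2$ and $1\le\tau\le N^{1/2}$, Estimator III satisfies $|\widehat h-h|_*\lesssim(a\tau)^{1-p/2}\vee b^\gamma$.
\end{lemma}

\section{Minimax lower bounds and convergence rates in the $L^\infty$-risk.}

For a fixed point $t_0$, define the minimax risks
\[
R_\infty=\inf_{\widehat f}\sup_{f,g}\big(\EE\|\widehat f-f\|_\infty^2\big)^{1/2},\qquad
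R_{t_0}=\inf_{\widehat f}\sup_{f,g}\big(\EE|\widehat f(t_0)-f(t_0)|^2\big)^{1/2},
\]
where the suprema run over all $f$ and $g=(g_1,\dots,g_M)$ that satisfy Assumptions 1 and 2. For $a,\tau>0$, $N\geq1$ and $b=\tau N^{-1/\bar p}$, let
\be\label{rho}
\rho(a,\tau,N)=\begin{cases}
1\wedge(a\vee b), & \tau<1,\\[2pt]
1\wedge\big[a\tau\vee(b\tau)^\gamma\big]\wedge\big[(a\tau)^{1-p/2}\vee b^\gamma\big], & \tau\ge1,\ p<2,\\[2pt]
1, & \tau\ge1,\ p\ge2.
\end{cases}
\ee
This collects the bounds of Lemma~\ref{lem:up} and that of the zero estimator. The next lemma shows that no other method, and no way of pooling the channels, does essentially better at any resolution.

\begin{lemma}\label{lem:low}
For every $\beta>0$ there is $c_\beta>0$ such that, for all integers $N\ge1$ and all $\varepsilon,\delta\in(0,1)$,
\[
R_{t_0}\ge c_\beta\,N^{-s'}\min_{l\le M}\rho\big(N^{-\beta}a_l(N),\,N^{-\beta}\tau_l(N),\,N\big).
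\]
\end{lemma}

The two lemmas lead to the main result.

\begin{theorem}\label{th:main}
Let Assumptions 1 and 2 hold. With $N$ ranging over the real numbers, put
\be\label{Psi}
\Psi=\sup_{N\ge1}\ N^{-s'}\min_{l\le M}\rho\big(a_l(N),\tau_l(N),N\big).
\ee
There is a constant $C$, and for every $\beta>0$ a constant $c_\beta>0$, such that for all $\varepsilon,\delta\in(0,1)$
\[
c_\beta\,\Psi^{1+\beta}\ \le\ R_{t_0}\ \le\ R_\infty\ \le\ C\,\Psi\,[\ln(e/\Psi)]^C.
\]
\end{theorem}

\begin{corollary}\label{cor:one}
If $M=1$, then, with the channel index dropped and $s'/0=\infty$,
\be\label{one}
\Psi=(\varepsilon^{\alpha_1})^{\frac{s'}{s'+\kappa}}\ \vee\ (\varepsilon^{\alpha_1}\delta^{\alpha_2})^{\frac{s'}{s'+\kappa+\mu}}\ \vee\ (\delta^{\alpha_2})^{\vartheta},
\qquad
\vartheta=\min\Big\{1,\ \frac{s-1/\bar p}{\mu},\ \frac{s'}{(\mu-1/2)_+}\Big\}.
\ee
\end{corollary}

\begin{remark}{\rm
{\bf (i)} The product term can dominate. Take $M=1$, white noise, $p=1$ and $s=\nu=2$. Then $\Psi=\varepsilon^{2/7}\vee(\varepsilon\delta)^{2/11}\vee\delta^{2/3}$. At $\delta=\varepsilon^{3/7}$ both outer terms equal $\varepsilon^{22/77}$, while $\Psi=\varepsilon^{20/77}$. For $p\ge2$ the product term in \fr{one} is redundant, being a weighted geometric mean of the first term and $\delta^{\alpha_2s'/\mu}$.

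\noindent{\bf (ii)} The channels cannot be chosen separately for the two noise sources. Take $M=2$, $p=\infty$, $s=3$, $\delta=\varepsilon$, $\nu_1=5/2$, $\nu_2=1$, $\alpha_{22}=1/3$, and all other $\alpha_{il}=1$. Used alone, the channels give the rates $\varepsilon^{1/2}$ and $\varepsilon^{1/3}$. The best signal term and the best kernel term would suggest $\varepsilon^{2/3}\vee\varepsilon$. The true value is $\Psi=\varepsilon^{5/8}$. Indeed, channel~1 bounds the expression in \fr{Psi} by $\varepsilon N^3$ for $N\le\varepsilon^{-1/8}$. Channel~2 bounds it by $\varepsilon N^{3/2}\vee\varepsilon^{1/3}N^{-7/3}$ for $\varepsilon^{-1/8}\le N\le\varepsilon^{-2/9}$, and beyond this it is at most $\varepsilon^{2/3}$. At $N=\varepsilon^{-1/8}$ both channels give $\varepsilon^{5/8}$.

\noindent{\bf (iii)} For $M=1$, the kernel exceeds its noise up to frequencies of order $N_0=\delta^{-\alpha_2/\mu}$. A stabilizing threshold is designed to discard the higher ones. Any estimator with spectrum in $[-N,N]$ has maximal uniform risk at least $cN^{-s'}$. To see this, take $f$ from \fr{embed} below, with $2N$ in place of $N$ and $h=cw$, and use $\|f-\widehat f\|_\infty\ge\|f\|_2^2/\|f\|_1$. For $N\asymp N_0$ this bound is $\delta^{\alpha_2s'/\mu}$. If $p<2$, $s'<\mu$ and $\varepsilon$ is small enough for the last term of \fr{one} to dominate, it exceeds $\Psi$ by a power of $1/\delta$. With the parameters of (i), it is $\delta^{1/2}$ against $\delta^{2/3}$.

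\noindent{\bf (iv)} The upper bound also applies to the $L^2$-risk. For $M=1$ and $s'\ge\mu$ its kernel term is $\delta^{\alpha_2}$, so the kernel term in Benhaddou~(2018) is not sharp in this range. For Sobolev balls and white noise this already follows from Delattre et al.~(2012) and Johannes and Schwarz~(2013).

\noindent{\bf (v)} Theorem~\ref{th:main} identifies the risk up to a factor $\Psi^{o(1)}$, and we do not determine this factor. Our estimator uses the parameters of both assumptions, and Estimator III requires an exhaustive search. The lower bound uses kernels with irregular Fourier coefficients. Assumption~1 allows these, but a derivative condition such as that of Dattner et al.~(2016) would not.
}\end{remark}

\section{Proofs.}

{\bf Proof of Lemma \ref{lem:noise}.} It suffices to show that, for real trigonometric polynomials $\varphi$,
\be\label{sandwich}
\Var\int_0^1\varphi Z\ \asymp\ \sum_m\mm^{\alpha-1}|\tilde\varphi(m)|^2.
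\ee
The two relevant differences of covariance forms are then nonnegative, and they define $Z'$ and $Z''$. For $\alpha=1$, \fr{sandwich} is Parseval's identity. Otherwise let $r=(1-\alpha)/2\in(0,1/2)$. The spectral density of $Z$ is a multiple of $|y|^{-2r}$. Hence the left side is a multiple of the squared norm of the functional $u\mapsto\int_0^1\varphi u$ on the homogeneous Sobolev space $\dot H^r(\mathbb R)$. The right side is its squared norm on the periodic space $H^r$.

Restriction to $(0,1)$ maps both spaces boundedly into $H^r(0,1)$, by the Slobodeckij formula for the seminorms and the embedding $\dot H^r\subset L^{2/(1-2r)}$. For $r<1/2$, extension by zero is bounded from $H^r(0,1)$ to $H^r(\mathbb R)$ (Lions and Magenes~(1972), Chapter~1, Theorem~11.4). This extension and its periodization are bounded right inverses of the two restrictions. So both sides of \fr{sandwich} are equivalent to the squared norm of the functional on $H^r(0,1)$. $\Box$

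\medskip\noindent
{\bf Proof of Lemma \ref{lem:up}.} We use Bernstein's inequality in the following form. If $X_m$ are independent and centered, with $\EE\exp(|X_m|/v_m)\le2$, then for $H>0$
\be\label{bern}
\Pr\Big(\Big|\sum X_m\Big|>C\Big(H\sum v_m^2\Big)^{1/2}+CH\max v_m\Big)\le4e^{-H}.
\ee
The supremum of a trigonometric polynomial of degree $2N$ is at most twice its maximum on a grid of $CN$ points. Since $N\le e^{L/s'}$, the choice $H=L^2$ and a union bound give
\be\label{sup}
|X|_*\lesssim|v|_2/\sqrt N.
\ee

{\it (i)} Let $J_m=G_m^{-1}\II(|G_m|>\sqrt{c_1}/2)$. On the event $\tau|\eta_m|<\sqrt{c_1}/2$ the indicator equals one, and the conditional mean of $J_m$ is $1/z_m$ by the mean value property. Also $|J_m|\le C$ everywhere. Hence
\[
|\EE J_m-1/z_m|\le Ce^{-c_1/(4\tau^2)}\le C\tau/\sqrt N,\qquad |J_m-1/z_m|\le C\tau|\eta_m|.
\]
The first bound and \fr{size} give $|\EE\widehat h-h|_*\le Cb$. By the second, \fr{sup} applies to $\widehat h-\EE\widehat h$ with $v_m=C(\sigma+\tau|h_m|)$, and $|v|_2/\sqrt N\le C(a+b)$.

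\medskip
{\it (ii)} Put $r^{(i)}=(1-|z|^2/c_2)u^{(i-1)}$ for $1\le i\le T$. This vector lies in $[-q_0^i,q_0^i]^I$, so it competes in \fr{iter}. Therefore, for $i<T$,
\[
|u^{(i)}-r^{(i)}|_*\le\frac2{c_2}\Big|\big(|G^{(i)}|^2-\tau^2-|z|^2\big)u^{(i-1)}\Big|_*\lesssim\frac{\tau^2}{\sqrt N}.
\]
Here we applied \fr{sup} conditionally on $u^{(i-1)}$, with $v_m=C\tau^2$. Since $|z|^2u^{(i)}/c_2=u^{(i)}-r^{(i+1)}$, summation gives
\[
d:=1-|z|^2B=r^{(T)}+\sum_{i=1}^{T-1}\big(r^{(i)}-u^{(i)}\big).
\]
Thus $|d|_*\lesssim\tau^2/\sqrt N=b\tau$. Moreover $|B_m|\le1/c_1$, so $|d_m|\le C$.

Now use \fr{split} with $k=(b\tau)^{-2}$. The polynomial with coefficients $dh'$ is the convolution of $F'$ with the polynomial with coefficients $d$. Hence
\[
|dh|_*\le|d|_*\|F'\|_1+C|h''|_2\lesssim k^{-\gamma/2}=(b\tau)^\gamma.
\]
Finally, $\widehat h-h=-dh+B\,(Y^{(0)}\overline{G^{(0)}}-|z|^2h)$. Given $B$, the last term satisfies \fr{sup} with $v_m=C\tau(\sigma+|h_m|)$, so its norm is $\lesssim a\tau+b$. Since $b\le b\tau\le(b\tau)^\gamma$, this proves (ii).

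\medskip
{\it (iii)} After the initial increase of $a$, the claimed bound is $\epsilon_0=(a\tau)^{1-p/2}$. From $(a\tau)^{p/2}\ge b$ and $N^{-1/2}\le b\le1$ we get
\be\label{chain}
N^{-1/2}\le b\le b^\gamma\le\epsilon_0\le a\tau/b=\sigma,\qquad k_\omega\le(a\tau)^{-p}\le N.
\ee
Condition on $Y^{(0)}$, and assume that $\max_m|\xi^{(0)}_m|\le L/4$. This fails with probability at most $2Ne^{-L^2/16}$. Then $|h_mz_m|\le2\omega_m$ for all $m$. If $\omega_m>\sigma L$, then also $|Y^{(0)}_m|\ge\omega_m/2$ and $|h_mz_m|\ge\omega_m/4$. Since $|h_m|\le C\sqrt N\le CN\sigma$, there are at most $CL$ nonempty classes. We first prove that
\be\label{pilot}
\big|(\widehat x-h)\II_{I_\omega}\big|_2\lesssim k_\omega^{-\gamma/2}=\epsilon_0(\omega/\sigma)^{1-p/2}.
\ee
For $k=k_\omega<1$ this follows from \fr{size}. Let $k\ge1$, and write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^{I_\omega}$.

Draw $n$ independent pairs $(t_i,\varsigma_i)$ as follows. The point $t_i$ has the subprobability density $|F'|/(C_1k^{1-1/p})$ and $\varsigma_i$ is the sign of $F'(t_i)$; with the remaining probability, $\varsigma_i=0$. The corresponding vector in the definition of $\mathcal X$ has mean $h'$. Its mean squared distance from $h'$ is at most $2NC_1^2k^{1-\gamma}/n\le CNk^{-\gamma}$. Rounding the $t_i$ changes each coordinate by at most $Ck^{(1-\gamma)/2}/N\le Ck^{-\gamma/2}$, and the projection does not increase the distance to $h$. By \fr{split}, some $x^*\in\mathcal X$ therefore satisfies $\|x^*-h\|^2\le CNk^{-\gamma}$. Also, $H:=\ln|\mathcal X|+L^2\le CkL^2$.

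The vector $V_m=(Y_m/\omega,\,G_m/\tau)^\top$ is a standard circular Gaussian vector plus a mean of length at most $C$. The first two terms in the braces of \fr{test} equal $V_m^*A_mV_m$, where
\[
A_m=\lambda_m\ell_y^*\ell_y-(1-\lambda_m)\ell_x^*\ell_x,\qquad \ell_x=(\omega,-\tau x_m),\quad \ell_y=(\omega,-\tau y_m).
\]
The choice of $\lambda_m$ makes the trace of $A_m$ zero. Its determinant is $-\lambda_m(1-\lambda_m)\omega^2\tau^2|x_m-y_m|^2$, so its operator norm is at most $\omega\tau|x_m-y_m|/2$. Thus \fr{bern} applies to $S-\EE S$ with $v_m=C\omega\tau|x_m-y_m|\le C\omega^2\tau$. Since the trace vanishes,
\[
\EE V_m^*A_mV_m=|z_m|^2\big(\lambda_m|h_m-y_m|^2-(1-\lambda_m)|h_m-x_m|^2\big).
\]
The inequality $|h_m-y_m|^2\ge\frac12|x_m-y_m|^2-|h_m-x_m|^2$ now yields
\[
\EE S(x,y)\ge\frac{c_1}4\|x-y\|^2-c_2\|h-x\|^2.
\]
By \fr{bern} and a union bound, with probability at least $1-4e^{-L^2}$, all $y\in\mathcal X$ satisfy
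\[
S(x^*,y)\ge\frac{c_1}8\|x^*-y\|^2-E,\qquad E=c_2\|h-x^*\|^2+C\omega^2\tau^2H.
\]
Here $E\le CL^2Nk^{-\gamma}$, because $\omega^2\tau^2=Nk^{-2/p}$. The statistic $S$ is antisymmetric, so on this event
\[
-S(x^*,\widehat x)=S(\widehat x,x^*)\ge\min_yS(\widehat x,y)\ge\min_yS(x^*,y)\ge-E.
\]
Hence $\|x^*-\widehat x\|^2\le16E/c_1$, which proves \fr{pilot}.

It remains to examine \fr{onestep}. On the class $\omega=\sigma L$, \fr{pilot} already gives an error $\lesssim\epsilon_0$. On the other classes, given $Y^{(0)}$ and $\widehat x$, the mean of $\widehat h_m-h_m$ is
\[
(\widehat x_m-h_m)\,\frac{z_m(h_m-\widehat x_m)+\sigma\xi_m^{(0)}}{Y^{(0)}_m}.
\]
By \fr{pilot}, \fr{chain} and $p\ge1$, the $|\cdot|_1$-norm of its restriction to $I_\omega$ is
\[
\lesssim\frac{k_\omega^{-\gamma}+\sigma k_\omega^{-\gamma/2}}{\omega}
=\frac{\epsilon_0^2}{\sigma}\Big(\frac\omega\sigma\Big)^{1-p}+\epsilon_0\Big(\frac\omega\sigma\Big)^{-p/2}\le2\epsilon_0.
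\]
On these classes $|\widehat x_m/Y^{(0)}_m|\le C$ and $\sigma+\tau|\widehat x_m|\le C\tau|h_m|$. So \fr{sup} shows that the centered part has norm $\lesssim\tau|h|_2/\sqrt N\le Cb\le C\epsilon_0$. Summing over the classes completes the proof. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:low}.} Constants may now depend on $\beta$. Write $a_l=a_l(N)$, $\tau_l=\tau_l(N)$ and $b_l=\tau_lN^{-1/\bar p}$. Let $\bar a_l,\bar\tau_l,\bar b_l$ be these numbers multiplied by $N^{-\beta}$, and let $\rho=\min_l\rho(\bar a_l,\bar\tau_l,N)$.

\medskip
{\it Step 1. A submodel.} Let $I=\{m:N/2<m<2N\}$. For $h\in\mathbb R^I$ put
\be\label{embed}
f(t_0+t)=2N^{-s'}\,\re\frac1N\sum_{m\in I}h_me_m(t).
\ee
This function satisfies Assumption 2 whenever $\|N^{-1}\sum h_me_m\|_p\le cN^{-1/p}$. Choose $c_l^*>0$ and $\eta_0\in(0,1)$ such that $c_{l1}<(c_l^*x)^2<c_{l2}$ for $|x-1|\le\eta_0$. We take $\tilde g_l(\pm m)=c_l^*\mm^{-\nu_l}z_{lm}$, with $z_{lm}$ real, $|z_{lm}|$ within $\eta_0$ of $1$, and $z_{lm}=1$ for $m\notin I$. By Lemma~\ref{lem:noise}, the data can then be simulated from
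\be\label{sub}
h_mz_{lm}+c\,a_l\sqrt N\,\xi_{lm},\qquad z_{lm}+c\,\tau_l\,\eta_{lm},\qquad m\in I,\quad l\le M,
\ee
with independent real standard normal noises. So it suffices to work with \fr{sub}.

Let $w:\mathbb R\to[0,1]$ be smooth, supported in $(1/2,2)$ and equal to $1$ on $[1,3/2]$. Put $w_m=w(m/N)$ and $K=N^{-1}\sum w_me_m$. Then $K(0)\ge1/2$ and, by Poisson summation,
\be\label{K}
|K(t)|\le C\big(1+N\,{\rm dist}(t,\mathbb Z)\big)^{-2}.
\ee
Below, $\theta>0$ is a small constant.

\medskip
{\it Step 2. Two hypotheses.} Let $\rho_0=\rho\wedge N^{-1/\bar p}$. Then $\rho_0\le a_l\vee b_l$ for every $l$. This follows from \fr{rho} if $\bar\tau_l<1$, and from $b_l\ge N^{-1/\bar p}$ otherwise. Put
\[
U=N^{1/2-1/\bar p},\qquad h^j_m=\theta w_m(U\varsigma_m+j\theta\rho_0),\quad j=0,1.
\]
For $p\le2$ take $\varsigma_m=1$. For $p>2$ take the Rudin--Shapiro signs, which satisfy $\|\sum_{m=0}^{n}\varsigma_me_m\|_\infty\le C\sqrt{n+1}$ for all $n$ (Rudin~(1959)). By \fr{K} and summation by parts, both functions satisfy Assumption~2 for small $\theta$. Their values at $t_0$ differ by at least $\theta^2N^{-s'}\rho_0$.

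Under hypothesis $0$, let $z_{lm}=1$. Under hypothesis $1$, let $z_{lm}=1$ if $a_l\ge\rho_0$, and otherwise let $z_{lm}=U\varsigma_m/(U\varsigma_m+\theta\rho_0)$ for $m\in I$. In the first case channel $l$ contributes at most $C\theta^4\rho_0^2/a_l^2$ to the Kullback divergence. In the second case $h_mz_{lm}$ is the same under both hypotheses, and the contribution is at most $CN\theta^2\rho_0^2/(U\tau_l)^2=C\theta^2\rho_0^2/b_l^2$. The total is at most $C\theta^2$. Le Cam's two-point bound gives $R_{t_0}\ge cN^{-s'}\rho_0$.

This proves the lemma if $\rho\le N^{-1/\bar p}$, and also if $N$ is bounded. From now on, let $\rho>N^{-1/\bar p}$ and let $N$ be large.

\medskip
{\it Step 3. Two priors.} Fix an integer $D\ge2/\beta$. For $j=0,1$, let $\pi_j$ put mass $2^{1-D}\binom Di$ at $1+i\eta_0/D$ for each $0\le i\le D$ with $i\equiv j\pmod2$. Integration against $\pi_0-\pi_1$ is a multiple of a $D$th finite difference. Hence $\pi_0$ and $\pi_1$ have equal moments of all orders below $D$, while
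\[
\Delta:=\int x^{-1}\,d(\pi_0-\pi_1)>0.
\]
Let $k_0=\rho^{-2/\gamma}$, with $k_0=\infty$ if $p\ge2$. Let $k=N\wedge\lceil k_0\vee k_1\rceil$, where $k_1\le N$ is a large constant depending on $\Delta$. Note that $\rho k^{\gamma/2}\le C$. We claim that each channel satisfies at least one of
\begin{align}
&\frac N{\bar\tau_l^4}\le k\quad\mbox{and}\quad\frac N{\bar\tau_l^2}\wedge\frac{\rho^2}{(\bar a_l\bar\tau_l)^2}\le k,\label{typeA}\\
&\rho\le\bar a_l(1\vee\bar\tau_l)\quad\mbox{and}\quad\bar\tau_l^4\le N.\label{typeB}
\end{align}
If $\bar\tau_l<1$, then $\bar b_l<\rho$, so $\bar a_l\ge\rho$ and \fr{typeB} holds. If $\bar\tau_l\ge1$ and $k=N$, then \fr{typeA} holds. Now let $\bar\tau_l\ge1$ and $k<N$, so that $p<2$ and $k\ge k_0$. If $\bar a_l\bar\tau_l\ge\rho$, then \fr{typeB} holds when $\bar\tau_l^4\le N$, and \fr{typeA} holds otherwise. If $\bar a_l\bar\tau_l<\rho$, the first bracket in \fr{rho} gives $(\bar b_l\bar\tau_l)^\gamma\ge\rho$, that is, $N/\bar\tau_l^4\le k_0$. The second bracket gives either $N/\bar\tau_l^2\le k_0$ or $\bar a_l\bar\tau_l\ge k_0^{-1/p}$. In the latter case $\rho^2/(\bar a_l\bar\tau_l)^2\le k_0^{2/p-\gamma}=k_0$. So \fr{typeA} holds, and the claim is proved.

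Let $\mathcal A$ be the set of channels that satisfy \fr{typeA}. Under prior $j$, draw $x_0,\dots,x_{k-1}$ independently from $\pi_j$, and extend them to a $k$-periodic sequence. Draw independent symmetric signs $\chi_{lm}$. For $m\in I$ put
\be\label{prior}
h_m=\frac{\theta\rho\,w_m}{x_m},\qquad
z_{lm}=\begin{cases}\chi_{lm}x_m,& l\in\mathcal A,\\ \chi_{lm},& l\notin\mathcal A.\end{cases}
\ee
Write $1/x_m=\sum_{i=0}^{k-1}y_ie_m(i/k)$, where $\sum|y_i|^2\le1$. Then $N^{-1}\sum h_me_m(t)=\theta\rho\sum_iy_iK(t+i/k)$. Since $k\le N$, \fr{K} gives $\sum_i|K(t+i/k)|\le C$ and $\|K\|_1\le C/N$. By H\"older's inequality,
\[
\Big\|\frac1N\sum h_me_m\Big\|_p\le C\theta\rho N^{-1/p}\|y\|_{\ell^p}\le C\theta\rho k^{\gamma/2}N^{-1/p}\le C\theta N^{-1/p}.
\]
For small $\theta$, both priors are therefore supported in the parameter set.

Each residue class modulo $k$ contains at most $3N/k$ elements of $I$. Thus $f(t_0)=2\theta\rho N^{-s'}\sum_iW_i/x_i$, with $0\le W_i\le3/k$ and $\sum W_i\ge1/2$. The two prior means of $\sum W_i/x_i$ differ by at least $\Delta/2$, and its prior variances are at most $9/k_1$.

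\medskip
{\it Step 4. Distance between the two mixtures.} For real $u,v$, let $Q_{u,v}$ be the law of $(X,X')=(\chi u+\xi,\,\chi v+\eta)$, where $\chi$ is a symmetric sign and $\xi,\eta$ are standard normal, all independent. Then
\[
\frac{dQ_{u,v}}{dQ_{u,0}}=e^{-v^2/2}\big[\cosh(vX')+\tanh(uX)\sinh(vX')\big].
\]
Under $Q_{u,0}$, the variable $X'$ is standard normal and independent of $X$. Consequently
\be\label{gram}
\int\frac{dQ_{u,v}}{dQ_{u,0}}\,\frac{dQ_{u,v'}}{dQ_{u,0}}\,dQ_{u,0}=\cosh(vv')+\zeta(u)\sinh(vv'),
\ee
where $\zeta(u)=\EE\tanh^2(uX)\le1\wedge2u^2$. We also use $\cosh y+\zeta\sinh y\le\exp(y^2/2+\zeta y)$ for $y,\zeta\ge0$.

Consider first $l\notin\mathcal A$, and fix $x$. Compare the law of the data \fr{sub} in this channel, averaged over the signs, with the same law for $h=0$. Apply \fr{gram} with the kernel observation as first coordinate, so that $|u|\le C/\tau_l$ and $v^2\le C\rho^2/(a_l^2N)$. By \fr{typeB}, the chi-square divergence is at most
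\[
\exp\Big(\frac{C\rho^4}{Na_l^4}+\frac{C\rho^2}{a_l^2(1\vee\tau_l)^2}\Big)-1\le CN^{-2\beta}.
\]
Given $x$, the channels are independent. At a cost of $CN^{-\beta}$ in total variation, we may therefore replace the channels outside $\mathcal A$ by data that are independent of everything else.

Consider now the channels in $\mathcal A$. There $h_mz_{lm}=\theta\rho w_m\chi_{lm}$ does not involve $x$. Fix a residue class, and let $x$ denote the common value of $x_m$ on it. The standardized data of this class have the law
\[
P_x=\bigotimes_{l,m}Q_{u_{lm},\,x\sqrt{\lambda_l}},\qquad u_{lm}^2\le\frac{C\rho^2}{a_l^2N},\quad\lambda_l=\frac{C}{\tau_l^2}.
\]
By \fr{gram}, $\int(dP_x/dP_0)(dP_{x'}/dP_0)\,dP_0=\Phi(xx')$, where
\[
\Phi(y)=\prod_{l,m}\big[\cosh(\lambda_ly)+\zeta(u_{lm})\sinh(\lambda_ly)\big]=\sum_{d\ge0}\Phi_dy^d,\qquad\Phi_d\ge0.
\]
The two inequalities in \fr{typeA} give
\[
\sum_{l,m}\lambda_l^2\le\sum_{l\in\mathcal A}\frac{CN}{k\tau_l^4}\le CN^{-4\beta},\qquad
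\sum_{l,m}\zeta(u_{lm})\lambda_l\le\frac Ck\sum_{l\in\mathcal A}\Big(\frac N{\tau_l^2}\wedge\frac{\rho^2}{a_l^2\tau_l^2}\Big)\le CN^{-2\beta}.
\]
Hence $\Phi(N^{2\beta})\le C$, and so $\Phi_d\le CN^{-2\beta d}$. By the Cauchy--Schwarz inequality and the equality of moments,
\[
\Big\|\int P_x\,d(\pi_0-\pi_1)\Big\|_{\rm TV}^2\le\sum_{d\ge D}\Phi_d\Big(\int x^d\,d(\pi_0-\pi_1)\Big)^2\le C\sum_{d\ge D}(4N^{-2\beta})^d\le CN^{-4}.
\]
There are $k\le N$ independent residue classes. So the laws of all the data under the two priors are at total variation distance at most $CN^{-1}+CN^{-\beta}\le1/4$.

\medskip
{\it Step 5. Conclusion.} Let $\Gamma\ge\theta\Delta\rho N^{-s'}$ be the difference between the two prior means of $f(t_0)$. If $k_1$ is large, Chebyshev's inequality shows that under each prior $f(t_0)$ is within $\Gamma/4$ of its mean with probability at least $7/8$. Given an estimator $\widehat f$, decide for the prior whose mean is closer to $\widehat f(t_0)$. By Step~4, the two error probabilities of this test sum to at least $3/4$. Hence the probabilities of $|\widehat f(t_0)-f(t_0)|\ge\Gamma/4$ under the two priors sum to at least $1/2$. Therefore $R_{t_0}\ge\Gamma/8$. $\Box$

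\medskip\noindent
{\bf Proof of Theorem \ref{th:main}.} The function \fr{rho} is nondecreasing in $a$ and in $\tau$, also across $\tau=1$. It depends on $N$ only through $b$, and $\gamma\le1$. Hence
\be\label{mono}
\rho(a,\tau,N)\le(N'/N)^{1/2}\rho(a',\tau',N')\qquad\mbox{if }a\le a',\ \tau\le\tau',\ N\le N'.
\ee
Let $\mu_*=\min_l\mu_l>0$. By \fr{levels}, passing from $N$ to $N'\ge N$ multiplies every $a_l$ and $\tau_l$ by at least $(N'/N)^{\mu_*}$.

For the lower bound, choose $N$ at which the expression in \fr{Psi} is at least $\Psi/2$. Then $N\le(2/\Psi)^{1/s'}$. For $0<\beta'<\mu_*$ let $N'=\lceil N^{\mu_*/(\mu_*-\beta')}\rceil$, so that $(N'/N)^{\mu_*}\ge(N')^{\beta'}$. Lemma~\ref{lem:low}, applied with $N'$ and $\beta'$, and \fr{mono} give
\[
R_{t_0}\ge c_{\beta'}(N/N')^{s'+1/2}\,\Psi/2.
\]
Since $N'/N\le2N^{\beta'/(\mu_*-\beta')}$, this is at least $c_\beta\Psi^{1+\beta}$ when $\beta'$ is small enough.

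For the upper bound, let $L=\ln(e/\Psi)$. Fix a dyadic $N\le\Psi^{-1/s'}$ and a channel $l$. An estimator of $h$ gives the estimator
\[
\widehat f_N=N^{-s'-1}\,\re\sum_{m\in I}\big(2-\II(m=0)\big)\widehat h_me_m,
\qquad\mbox{with}\quad\|\widehat f_N-f_N\|_\infty\le3N^{-s'}|\widehat h-h|_*.
\]
Let $a=\Lambda a_l(N)$ and $\tau^+=L\Lambda\tau_l(N)$. If $\rho(a,\tau^+,N)=1$, take $\widehat f_N=0$. Otherwise, if $\tau^+<1$, use Estimator~I with $\tau=\tau^+/L$. In the remaining case $p<2$, and the smaller bracket in \fr{rho} is less than one. Take $\tau=\tau^+$, and use Estimator~II if it is the first bracket and Estimator~III if it is the second. The corresponding restriction on $\tau$ in Lemma~\ref{lem:up} then holds. In all cases, \fr{size} and Lemma~\ref{lem:up} give
\[
\|\widehat f_N-f_N\|_\infty\lesssim N^{-s'}\rho(a,\tau^+,N).
\]
For each $N$, use the channel that minimizes this deterministic bound. Then \fr{mono} with $N'=N(L\Lambda)^{1/\mu_*}$ shows that $\|\widehat f_N-f_N\|_\infty\lesssim\Psi$.

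There are at most $CL$ such levels, and by \fr{size} the remaining $f_N$ contribute at most $C\Psi$. Let $\widehat f$ be $\sum_N\widehat f_N$, truncated at a constant that bounds $\|f\|_\infty$ on the Besov ball. Then
\[
\EE\|\widehat f-f\|_\infty^2\le CL^C\Psi^2+Ce^{-cL^2}\le CL^C\Psi^2.\qquad\Box
\]

\medskip\noindent
{\bf Proof of Corollary \ref{cor:one}.} Regard $a$, $\tau$ and $b$ as functions of $N$. Let $N_0$ solve $\tau=1$, and note that $s'+\gamma/2=s-1/\bar p$. One has $\rho=1$ at the points where $a=1$, where $a\tau=1$ and, if $\mu>1/2$, where $\tau=\sqrt N$. Moreover $\rho\ge\delta^{\alpha_2}$ at $N=1$, and $\rho\ge N_0^{-\gamma/2}$ at $N=N_0$. These points show that $\Psi$ is at least the right side of \fr{one}.

For the converse we use the following fact: if $y=y_0N^r$ with $r>s'$, then $N^{-s'}(1\wedge y)$ is largest where $y=1$. Thus $N^{-s'}(1\wedge a)$ and $N^{-s'}(1\wedge a\tau)$ are bounded by the first and second terms of \fr{one}. On $[1,N_0]$ the function $N^{-s'}b$ is monotone, so it is at most $\delta^{\alpha_2}\vee N_0^{-s'-1/\bar p}\le\delta^{\alpha_2\vartheta}$. This settles the range $N<N_0$. For $N\ge N_0$ and $p\ge2$, use $N^{-s'}\le N_0^{-s'}\le\delta^{\alpha_2\vartheta}$.

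Let $N\ge N_0$ and $p<2$. If $\gamma(2\mu-1/2)\le s'$, then $N^{-s'}(b\tau)^\gamma$ is nonincreasing, hence at most $N_0^{-s'-\gamma/2}$, and the first bracket in \fr{rho} gives the claim. Otherwise $s'<\gamma(\kappa+\mu)$, which is equivalent to $(1-p/2)(s'+\kappa+\mu)>s'$. By the fact above, $N^{-s'}(1\wedge(a\tau)^{1-p/2})$ is then bounded by the second term of \fr{one}. Also, $N^{-s'}(1\wedge b^\gamma)$ is largest at $N_0$ if $\gamma(\mu-1/2)\le s'$, and at the point where $b=1$ otherwise. In both cases it is at most $\delta^{\alpha_2\vartheta}$, so the second bracket gives the claim. $\Box$

\end{document}
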